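# A Short Proof of the Ergodic Theorem for Restarted Diffusion on a Finite Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent follows a fixed policy on a finite network. After each action it restarts with a positive probability, which may depend on the state and the action. The ergodic theorem for this process says that the cost paid per restart converges almost surely to the average potential, which also equals the stationary cost divided by the stationary restart rate. We deduce both assertions from one linear identity. The proof of convergence uses no decomposition into cycles, no Feynman–Kac formula, no stationary distribution and no prior limit theorem. We also give short proofs of the Feynman–Kac representation and, for policies which give positive probability to every action, of the ergodic formula for the policy gradient.

## Introduction

A discount factor can be read as the probability that an agent is allowed to continue rather than being sent back to a restart distribution. The paper *Online Policy Gradient Methods for Decision Optimisation on a Network Through Restarted Diffusion*, cited below as [OPG], develops this reading for factors which depend on the action, and calls them transmittance coefficients. White (2017) studies related variable discounts.

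No statement of [OPG] is labelled as a theorem. We take as its main result the ergodic theorem for the restarted process, together with the duality formula (Lemma 48 there). This result joins the deterministic and probabilistic parts of that work and underlies its fully stochastic algorithm. We prove it in full, assuming only that the network is finite and that all transmittance coefficients are less than one. We also prove its two companions, the Feynman–Kac representation (Lemma 42) and the gradient formulae for strict policies (Lemma 49).

**Proofs through cycles.** The proof in [OPG] adapts the regenerative argument of Norris (1998). It cuts the trajectory at the restarts, checks that the pieces are finite, independent and identically distributed, and computes their mean cost by the Feynman–Kac formula. It then applies the strong law of large numbers and controls the unfinished piece. It also calls on the ergodic theorem for finite Markov chains. Quoting the renewal–reward theorem shortens the text, but moves several of these steps into the citation.

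**Proofs through the stationary distribution.** One may instead find separately the long-run cost and the long-run number of restarts per unit of time, and then identify their quotient. For state-dependent restarts, Avrachenkov, van der Hofstad and Sokol (2014) state the limits of the visit and restart frequencies and carry out the relevant linear algebra. Their equation (47) is a form of the duality formula.

The simplest self-contained version of this route that we know uses the martingale method (Mandl 1973; Glynn and Infanger 2022). With $P$ the transition matrix, it has four steps:

1. Construct the stationary distribution $\mu$.
2. Show that the singular Poisson equation $h-Ph=c-\mu c$ can be solved.
3. Apply a law of large numbers to the resulting martingales.
4. Identify the quotient of the two limits with the average potential.

**Contribution: counting restarts instead of time.** Our proof of convergence keeps only the third step. The usual method centres the cost by subtracting a constant at every time. We subtract the average potential at every *restart*. With this centring, the equation to be solved is the one that defines the potential, so there is nothing to construct and no limit to identify afterwards. The growth of the number of restarts comes from the same estimate, applied to the constant cost $1$. The duality formula is the same equation, multiplied by $\mu$.

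**Origin of the ingredients.** The tools are classical, and we claim only their arrangement into a shorter proof. The martingale method is the one just cited. Our identity (2) has the form of the evaluation equation of Markov renewal programming (Jewell 1963), with the restart probability in place of the mean holding time. For constant discounts, the link between discounted values and the average cost of a restarted chain appears in Ross (1968) and Konda (2002). Convergence along the squares is Rajchman's argument (Chung 2001, Section 5.1), and the contraction in Lemma 6 is Doeblin's (Stroock 2005, Chapter 2). Both arguments are written out below.

**Organisation of the exposition.** Section 1 sets up the network and proves the linear identity. Section 2 proves the ergodic theorem and then turns to its companions. Lemmas 5 and 6 and Section 2.2 make up the entire proof of the main result. The appendices contain two proofs on which it does not depend.

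## 1 Potentials and flows on a network

We fix the model in Section 1.1, then treat potentials in Section 1.2 and flows in Section 1.3.

### 1.1 Network, policies and kernels

**Definition 1 (Network, costs, policies).** A network consists of:

1. a finite set of states $\mathcal S$, with a finite non-empty set of actions $\mathcal A_s$ at each state $s$;
2. for each pair $(s,a)$ with $a\in\mathcal A_s$, a probability distribution $p_{s,a}$ on $\mathcal S$ and a transmittance coefficient $\gamma_{s,a}\in[0,1]$;
3. a probability distribution $\bar\mu$ on $\mathcal S$, used for restarts.

A *cost* is any real function $f$ of the pairs $(s,a)$. A *policy* $\pi$ gives a probability distribution $\pi_s$ on each $\mathcal A_s$. It is *strict* if all the $\pi_s(a)$ are positive.

**Assumption 2 (Restarts are always possible).** We have $\gamma_\infty:=\max_{s,a}\gamma_{s,a}<1$.

This assumption holds throughout. It is the first of the four conditions in Assumption 2 of [OPG], and the other three are not needed. We fix a policy $\pi$, which need not be strict until Section 2.4.

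**Notations 3 (Kernels).** Functions on $\mathcal S$ are column vectors and measures are row vectors, so that $\mu V=\sum_s\mu(s)V(s)$. The mean cost and the restart probability at $s$ are
$$
f_\pi(s)=\sum_a\pi_s(a)f(s,a),\qquad r(s)=\sum_a\pi_s(a)(1-\gamma_{s,a}).
$$
The tangent kernel and the full kernel are
$$
K(s,i)=\sum_a\pi_s(a)\gamma_{s,a}\,p_{s,a}(i),\qquad P(s,i)=K(s,i)+r(s)\bar\mu(i).
$$
Row $s$ of $K$ sums to $1-r(s)\le\gamma_\infty$, and $P$ is stochastic.

### 1.2 Potentials and the balance identity

Since $K$ has norm at most $\gamma_\infty<1$ for the supremum norm, $\mathrm{Id}-K$ has the inverse $\sum_{t\ge0}K^t$.

**Definition 4 (Potential, average potential).** The potential $V^f$ of a cost $f$ is the unique solution of
$$
V^f=f_\pi+KV^f. \tag{1}
$$
Its average potential is $v(f)=\bar\mu V^f$.

For the cost $C$ of [OPG], these are the quantities written there as $V_\pi$ and $\sum_s\bar\mu(s)V_\pi(s)$.

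**Lemma 5 (Balance identity).** *For every cost $f$,*
$$
f_\pi-v(f)\,r=V^f-PV^f. \tag{2}
$$

*Proof.* By definition of $P$, we have $PV^f=KV^f+v(f)\,r$. Subtract this from (1). ∎

### 1.3 Stationary flow

The next lemma gives a meaning to the stationary quantities in the duality formula. It plays no part in the proof of almost sure convergence.

**Lemma 6 (Stationary flow).** *There is exactly one probability distribution $\mu_\pi$ with $\mu_\pi P=\mu_\pi$. For every probability distribution $\mu_0$, we have $\mu_0P^t\to\mu_\pi$.*

*Proof.* Since $r\ge1-\gamma_\infty$, the matrix $R(s,i)=P(s,i)-(1-\gamma_\infty)\bar\mu(i)$ is non-negative, and its rows sum to $\gamma_\infty$. Every real or complex row vector $x$ whose entries sum to zero therefore satisfies
$$
\|xP\|_1=\|xR\|_1\le\gamma_\infty\|x\|_1. \tag{3}
$$
Thus $\mu\mapsto\mu P$ is a contraction of the probability simplex. It has a unique fixed point, to which its iterates converge. ∎

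**A bound on the other eigenvalues.** Inequality (3) also gives a bound which [OPG, Sections 1.4 and A.2] obtains for constant coefficients and leaves open in general. For the constant case, see also Haveliwala and Kamvar (2003).

**Corollary 7 (Eigenvalues of the full kernel).** *Every eigenvalue $\lambda\ne1$ of $P$ satisfies $|\lambda|\le\gamma_\infty$.*

See Appendix A for the proof.

## 2 The restarted process

We define the process in Section 2.1 and prove the main result in Section 2.2. Sections 2.3 and 2.4 treat the Feynman–Kac representation and the gradient.

### 2.1 Construction of the process

**Definition 8 (Restarted process).** Let $X_0$ have any law $\mu_0$. At each time $t\ge0$, the following draws are made in order, each conditionally on all earlier ones:

1. the action $A_t$ has law $\pi_{X_t}$;
2. the variable $B_t\in\{0,1\}$ equals $1$ with probability $\gamma_{X_t,A_t}$;
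3. the state $X_{t+1}$ has law $p_{X_t,A_t}$ if $B_t=1$, and law $\bar\mu$ if $B_t=0$.

Let $\mathcal F_t$ be the $\sigma$-algebra generated by the draws up to and including $X_t$. The cumulated cost and the number of restarts are
$$
S_t(f)=\sum_{\tau=0}^tf(X_\tau,A_\tau),\qquad N_t=\sum_{\tau=0}^t(1-B_\tau).
$$

Given $\mathcal F_t$, the state $X_{t+1}$ has law $P(X_t,\cdot)$. Hence $X_t$ has law $\mu_0P^t$, which tends to $\mu_\pi$. We write $(X_\infty,A_\infty)$ for a pair with the limiting law $\mu_\pi(s)\pi_s(a)$.

### 2.2 Ergodic theorem and duality formula

**Theorem 9 (Cost per restart).** *Consider a finite network with $\gamma_\infty<1$. For every fixed policy $\pi$, every initial law and every cost $f$, almost surely $N_t\to\infty$ and*
$$
\frac1{N_t}\sum_{\tau=0}^tf(X_\tau,A_\tau)\longrightarrow\sum_s\bar\mu(s)V^f(s). \tag{4}
$$
*Moreover, the duality formula holds:*
$$
\mathbb E\big[f(X_\infty,A_\infty)\big]=\mathbb E\big[1-\gamma_{X_\infty,A_\infty}\big]\sum_s\bar\mu(s)V^f(s). \tag{5}
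$$

*Proof.* **Duality.** Multiplying (2) on the left by $\mu_\pi$ gives $\mu_\pi f_\pi=(\mu_\pi r)\,v(f)$. This is (5), term by term.

**Telescoping.** Write $V=V^f$, and set
$$
D_t=f(X_t,A_t)-v(f)(1-B_t)+V(X_{t+1})-V(X_t),\qquad M_n=\sum_{t=0}^{n-1}D_t.
$$
Summing gives
$$
S_t(f)-v(f)N_t=M_{t+1}+V(X_0)-V(X_{t+1}). \tag{6}
$$

**The right-hand side is $o(t)$.** The network is finite, so $|D_t|\le b$ for some constant $b$. Each $D_t$ is $\mathcal F_{t+1}$-measurable and, by (2),
$$
\mathbb E[D_t\mid\mathcal F_t]=\big(f_\pi-v(f)\,r+PV-V\big)(X_t)=0.
$$
The $D_t$ are therefore orthogonal, so that $\mathbb E[M_n^2]\le b^2n$ and
$$
\mathbb E\sum_{k\ge1}\Big(\frac{M_{k^2}}{k^2}\Big)^2\le\sum_{k\ge1}\frac{b^2}{k^2}<\infty .
$$
Hence $M_{k^2}/k^2\to0$ almost surely. For $k^2\le n<(k+1)^2$ we have $|M_n-M_{k^2}|\le2bk$, so $M_n/n\to0$ almost surely. Since $V$ is bounded, (6) yields
$$
S_t(f)=v(f)N_t+o(t)\qquad\text{almost surely.} \tag{7}
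$$

**Conclusion.** For the constant cost $1$, equation (7) reads $t+1=v(1)N_t+o(t)$. Thus, almost surely, $N_t\to\infty$ and $t/N_t$ tends to the finite number $v(1)$. Dividing (7) by $N_t$ proves (4). ∎

**Averages per unit of time.** The time averages, which the earlier proofs use as inputs, now follow as consequences. Taking $f=1$ in (5) gives $\mu_\pi r=1/v(1)>0$. Hence, almost surely,
$$
N_t/t\to\mu_\pi r,\qquad S_t(f)/t\to(\mu_\pi r)\,v(f)=\mu_\pi f_\pi .
$$

### 2.3 Feynman–Kac representation of the potentials

The ergodic theorem no longer depends on the Feynman–Kac formula, but the formula is still needed to estimate potentials by simulation.

Let $(X^1_t,A^1_t,B^1_t)$ be drawn as in Definition 8, except that $X^1_{t+1}$ has law $p_{X^1_t,A^1_t}$ whatever the value of $B^1_t$. Put
$$
Z_t=(X^1_t,A^1_t),\qquad T=\inf\{t\ge0:B^1_t=0\}.
$$
We write $\mathbb P_s$ and $\mathbb E_s$ when $X^1_0=s$.

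**Lemma 10 (Feynman–Kac formulae).** *Let $C$ and $C^I$ be costs, and define $u_0=C^I_\pi$ and $u_{t+1}=C_\pi+Ku_t$. Under Assumption 2, for all $t\ge0$ and $s\in\mathcal S$,*
$$
u_t(s)=\mathbb E_s\Big[\sum_{\tau=0}^{T\wedge t}C(Z_\tau)+(C^I-C)(Z_t)\,\mathbf 1\{t\le T\}\Big]. \tag{8}
$$
*Moreover, $u_t\to V^C$ and*
$$
V^C(s)=\mathbb E_s\Big[\sum_{\tau=0}^{T}C(Z_\tau)\Big]. \tag{9}
$$

See Appendix B for the proof.

### 2.4 The policy gradient as a cost per restart

We now fix a cost $C$ and let the policy vary. Write $V_\pi$ for the potential of $C$ under $\pi$, and $\mathcal V(\pi)=\bar\mu V_\pi$. The tangent space $T\Pi$ at a strict policy consists of the arrays $h$ with $\sum_ah_s(a)=0$ for every $s$. For $\pi$ strict, set
$$
Q_\pi(s,a)=C(s,a)+\gamma_{s,a}\sum_ip_{s,a}(i)V_\pi(i),\qquad
g(s,a)=\frac{\partial\log\pi_s(a)}{\partial\pi}\,Q_\pi(s,a).
$$
Each $g(s,a)$ is a linear form on $T\Pi$.

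**Corollary 11 (Stationary and ergodic formulae for the gradient).** *Under Assumption 2, $\mathcal V$ is differentiable at every strict policy $\pi$. For the process run with this fixed policy from any initial law, almost surely,*
$$
\frac{\partial\mathcal V}{\partial\pi}(\pi)
=\frac{\mathbb E[g(X_\infty,A_\infty)]}{\mathbb E[1-\gamma_{X_\infty,A_\infty}]}
=\lim_{t\to\infty}\frac1{N_t}\sum_{\tau=0}^tg(X_\tau,A_\tau).
$$

*Proof.* Both $K$ and $C_\pi$ are linear in $\pi$, so $V_\pi=(\mathrm{Id}-K)^{-1}C_\pi$ is differentiable. As in Sutton, McAllester, Singh and Mansour (2000), we differentiate (1). The derivative $\dot V$ in a direction $h\in T\Pi$ satisfies
$$
\dot V(s)=\sum_ah_s(a)Q_\pi(s,a)+(K\dot V)(s).
$$
This is equation (1) for the cost
$$
f(s,a)=g(s,a)\cdot h=\frac{h_s(a)}{\pi_s(a)}\,Q_\pi(s,a).
$$
By uniqueness, $\dot V=V^f$, so the derivative of $\mathcal V$ in the direction $h$ is $v(f)$. It remains to apply (5) and (4) to $f$, as $h$ runs over a finite basis of $T\Pi$. ∎

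## References

[OPG] *Online Policy Gradient Methods for Decision Optimisation on a Network Through Restarted Diffusion*. Manuscript.

Avrachenkov, K., R. van der Hofstad and M. Sokol (2014). "Personalized PageRank with node-dependent restart". arXiv:1408.0719.

Chung, K. L. (2001). *A Course in Probability Theory*. 3rd ed. Academic Press.

Glynn, P. W. and A. Infanger (2022). "Solving Poisson's equation: existence, uniqueness, martingale structure, and CLT". arXiv:2202.10404.

Haveliwala, T. H. and S. D. Kamvar (2003). *The Second Eigenvalue of the Google Matrix*. Technical report, Stanford University.

Jewell, W. S. (1963). "Markov-renewal programming", I and II. *Operations Research* 11, 938–971.

Konda, V. R. (2002). *Actor-Critic Algorithms*. PhD thesis, Massachusetts Institute of Technology.

Mandl, P. (1973). "A connection between controlled Markov chains and martingales". *Kybernetika* 9(4), 237–241.

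Norris, J. R. (1998). *Markov Chains*. Cambridge University Press.

Ross, S. M. (1968). "Non-discounted denumerable Markovian decision models". *Annals of Mathematical Statistics* 39, 412–423.

Stroock, D. W. (2005). *An Introduction to Markov Processes*. Springer.

Sutton, R. S., D. McAllester, S. Singh and Y. Mansour (2000). "Policy gradient methods for reinforcement learning with function approximation". *Advances in Neural Information Processing Systems* 12.

White, M. (2017). "Unifying task specification in reinforcement learning". *International Conference on Machine Learning*. arXiv:1609.01995.

## A Proof of the eigenvalue bound, Section 1.3

*Proof of Corollary 7.* Let $x\ne0$ be a complex row vector with $xP=\lambda x$. Since $P$ is stochastic, summing the entries gives $\sum_sx(s)=\lambda\sum_sx(s)$. As $\lambda\neq1$, this sum is zero. Inequality (3) then gives $|\lambda|\,\|x\|_1\le\gamma_\infty\|x\|_1$. ∎

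## B Proof of the Feynman–Kac formulae, Section 2.3

*Proof of Lemma 10.* The event $\{t\le T\}=\{B^1_0=\dots=B^1_{t-1}=1\}$ is determined before $A^1_t$ is drawn. Given the draws up to $X^1_t=j$, the probability that $B^1_t=1$ and $X^1_{t+1}=i$ is $K(j,i)$. By induction,
$$
\mathbb P_s(t\le T,\ X^1_t=i)=K^t(s,i).
$$
Averaging over the action at time $t$, we obtain for every cost $f$
$$
\mathbb E_s\big[f(Z_t)\mathbf 1\{t\le T\}\big]=(K^tf_\pi)(s). \tag{10}
$$

The recursion defining $u_t$ gives $u_t=\sum_{\tau<t}K^\tau C_\pi+K^tC^I_\pi$. By (10),
$$
u_t(s)=\mathbb E_s\Big[\sum_{\tau<t}C(Z_\tau)\mathbf 1\{\tau\le T\}+C^I(Z_t)\mathbf 1\{t\le T\}\Big].
$$
Adding and subtracting $C(Z_t)\mathbf 1\{t\le T\}$ inside the expectation gives (8).

Since $K$ has norm at most $\gamma_\infty<1$, we have $u_t\to\sum_{\tau\ge0}K^\tau C_\pi=V^C$. Finally, (9) follows by summing (10) over $t$ with $f=C$. The sum and the expectation may be exchanged because $C$ is bounded and $\mathbb P_s(t\le T)=\sum_iK^t(s,i)\le\gamma_\infty^t$. ∎
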